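# On the Number of Improvements That Generalized Policy Iteration Needs to Stabilize a Continuous-Time Linear System

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Integral generalized policy iteration evaluates each policy over a finite update horizon. For a stabilizing policy, a long horizon reproduces policy iteration. This paper asks what a long horizon does to a policy with $\nu\ge1$ unstable poles. For every stabilizable and detectable linear quadratic problem and every positive semidefinite initial matrix, we show that a sufficiently long evaluation, followed by one improvement, lowers the number of unstable poles. Suitable horizons therefore give a stabilizing policy within $\nu$ improvements, and within $\lceil \nu/m\rceil$ for generic plants with $m$ inputs. On an open set of plants started from zero, no choice of horizons beats $\lceil \nu/m\rceil$. For one input, a positive definite state weight, and simple positive unstable poles, an explicit recursion gives the exact count, barring ties, when the horizons tend to infinity in fixed proportions. For a complex pair of poles, the count can keep oscillating as the horizon grows.**

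## I. Introduction

Generalized policy iteration (GPI) alternates a truncated policy evaluation with a greedy policy improvement [1]. Its continuous-time form, integral GPI (I-GPI), is due to Vrabie and Lewis [2] and does not use the internal dynamics of the plant. For linear quadratic regulation (LQR), Lee, Chun, Park, and Choi [3] showed that $k$ backups of duration $T$ act only through the *update horizon* $\gamma=kT$. They also showed that, if the current policy is stabilizing, the I-GPI step tends to Kleinman's policy iteration (PI) step [4] as $\gamma\to\infty$. Further stability conditions and two monotone modes of convergence were given in [5].

Unlike PI, I-GPI is defined for a policy that is not stabilizing. In that case the evaluation diverges as $\gamma\to\infty$, and the limit theorem of [3] does not apply. The improved policy still exists for every $\gamma$. This suggests two questions. *What happens to its poles as the horizon grows, and how many improvements are needed before a stabilizing policy appears?*

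Many methods avoid a stabilizing initialization. They include value iteration with diminishing steps [6], bias and homotopy PI [7], [8], discount annealing [9], [10], and a finite-horizon bootstrap with time-varying gains [11]. Their guarantees are asymptotic or depend on the conditioning of the problem. For example, the bound of [10] on the number of annealing stages is proportional to the fourth power of the trace of the optimal value matrix. The methods of [12], [13] benefit from having few unstable modes by first identifying the unstable subspace. We know of no earlier bound on the stabilization phase of GPI in terms of the number of unstable poles alone, and of no matching lower bound.

This paper gives both. First, we show that each sufficiently long evaluation removes at least as many unstable poles as there are independent inputs acting on them. Second, we prove that the resulting counts are optimal in the worst case over plants, whatever horizons are used. Third, we compute the exact count for long horizons in fixed proportions, barring ties. This last result assumes one input, a positive definite state weight, and simple positive unstable poles. For two such poles $\sigma_1>\sigma_2$ with $2\sigma_1/\sigma_2\notin\mathbb Z$, a long constant horizon needs exactly $\lfloor 2\sigma_1/\sigma_2\rfloor+1$ improvements, while suitably increasing horizons need two. Finally, worked examples illustrate the formulas. All results count improvements under exact evaluation, and none bounds the sample complexity.

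*Notations:* $M'$ and $M^*$ are the transpose and conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. For $P\succeq0$, we write $\|x\|_P^2=x^*Px$. An eigenvalue is *unstable* if its real part is nonnegative, and eigenvalues are counted with algebraic multiplicity. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. The letter $C$ denotes a constant that may change from line to line.

## II. Preliminaries on I-GPI

### A. The Iteration and Its Residual

Consider
$$\dot x=Ax+Bu,\qquad \int_0^\infty (x'Sx+u'Ru)\,dt,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $S\succeq0$, $R\succ0$, and $(A,B,S^{1/2})$ is stabilizable and detectable. Replacing $B$ by $BR^{-1/2}$, we take $R=I$. For $P\succeq0$, put
$$K=B'P,\qquad F=A-BK,\qquad Q=S+K'K,\qquad Ric(P)=F'P+PF+Q.$$
With $E=e^{F\gamma}$, one I-GPI step with update horizon $\gamma$ is [3]
$$P^+=\int_0^\gamma e^{F'\tau}Qe^{F\tau}\,d\tau+E'PE. \tag{1}$$
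The matrices associated with $P^+$ are written $K^+,F^+,Q^+$. Direct calculation gives the residual identities (20) and (31) of [3]:
$$F'P^++P^+F+Q=Z:=E'Ric(P)E, \tag{2}$$
$$Ric(P^+)=Z-(K^+-K)'(K^+-K). \tag{3}$$

Starting from $P_0\succeq0$, we obtain $P_{i+1}$ from $P_i$ by (1) with horizon $\gamma_i>0$. The corresponding $K,F,Q,E,Z$ are written $K_i,A_i,Q_i,E_i,Z_i$. Let $N$ be the least $i$ for which $A_i$ is Hurwitz.

Let $\nu(P)$ be the number of unstable eigenvalues of $F$, and let $\mathcal R$ be the spectral projector onto the corresponding *unstable subspace*. Put $\rho(P)=\operatorname{rank}\mathcal RB$. By stabilizability, $\rho(P)\ge1$ whenever $\nu(P)\ge1$.

### B. Two Lemmas

The following lemmas will supply estimates that do not depend on the size of the gains.

**Lemma 1:** Let $S\succ0$ and fix $P_0\succeq0$. There is $r>0$ such that, for all horizons with $\gamma_0\ge1$,
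$$Ric(P_{i+1})\preceq Z_i\preceq rP_{i+1}\qquad(i\ge0).$$

*Proof:* The first inequality follows from (3). Choose $r$ with $Ric(P_0)\preceq r\int_0^1e^{-A_0'\tau}Se^{-A_0\tau}d\tau$. Then $Z_0\preceq rP_1$ by (1). For $i\ge1$, induction gives $Z_i\preceq rE_i'P_iE_i\preceq rP_{i+1}$. ■

**Lemma 2:** Let $f=\psi/d$, where $d$ is a scalar polynomial and $\psi$ is a polynomial with values in a complex seminormed space, both of degree at most $n$. Let $L\ge1$ and $\delta>0$. Suppose that $d$ has no zero in $[L,\infty)$ and that $s\in\mathbb C$ is at distance at least $\delta(1+|s|)$ from every zero of $d$. Then
$$\|f(s)\|\le C\sup_{z\ge L(1+|s|)}\|f(z)\|,$$
where $z$ is real and $C$ depends only on $n,L,\delta$.

*Proof:* Take the nodes $z_l=(L+l)(1+|s|)$, $0\le l\le n$. Lagrange interpolation gives $\|\psi(s)\|\le C\max_l\|\psi(z_l)\|$. Each zero $\lambda$ of $d$ satisfies $|z_l-\lambda|\le|z_l-s|+|s-\lambda|\le C|s-\lambda|$. Hence $|d(z_l)|\le C|d(s)|$. ■

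## III. Stabilization by I-GPI

### A. A Long Evaluation of a Non-Stabilizing Policy

**Definition 1:** A matrix $P\succeq0$ is *regular* if $F$ has no eigenvalue on the imaginary axis and $Ric(P)$ is positive definite on the unstable subspace of $F$. For $m\le n$, the pair $(F,B)$ is in *general position* if $F$ has simple eigenvalues and, for its left eigenvectors $w_1',\dots,w_n'$, any $m$ of the rows $w_j'B$ are linearly independent.

General position holds on an open dense set of pairs. The main theorem on a single step is as follows.

**Theorem 1:** For each $P\succeq0$ there is $\Gamma(P)<\infty$ such that, for all $\gamma\ge\Gamma(P)$,

1. (**removal of poles**) $\nu(P^+)\le\nu(P)-\rho(P)$;
2. (**exact count**) if $P$ is regular, then equality holds and $P^+$ is regular.

*Proof:* It suffices to show that every sequence $\gamma\to\infty$ has a subsequence along which the assertions eventually hold. Write $\nu=\nu(P)$ and $\rho=\rho(P)$. Choose state coordinates in which $F=\operatorname{diag}(F_s,F_u)$, where $F_s$ is Hurwitz and $F_u$ carries the unstable eigenvalues. Partition the other matrices accordingly, omitting empty blocks. Then $\rho=\operatorname{rank}B_u$.

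*Step 1: The blocks of $P^+$.* We have $P^+_{ss}\to\Pi\succeq0$, where $F_s'\Pi+\Pi F_s+Q_{ss}=0$.

The pair $(F_u,Q_{uu})$ is observable. Otherwise an unstable eigenvector of $F$ would be annihilated by both $K$ and $S$, contradicting detectability. Hence there is $c>0$ with
$$\int_{t-1}^{t}e^{F_u'\tau}Q_{uu}e^{F_u\tau}d\tau\succeq c\,e^{F_u't}e^{F_ut}\qquad(t\ge1). \tag{4}$$
Thus $P^+_{uu}\succeq c\sum_{t=1}^{\lfloor\gamma\rfloor}e^{F_u't}e^{F_ut}$. These increasing quadratic forms diverge at every nonzero vector, and so uniformly on the unit sphere. Therefore $H:=(P_{uu}^+)^{1/2}$ satisfies $H^{-1}\to0$.

Next, $X:=P^+_{su}H^{-1}\to0$. To see this, take unit vectors $\xi,\eta$ and split the integral in (1) at a fixed time $t$. The vector $(0,H^{-1}\eta)$ has $P^+$-norm one, so Cauchy–Schwarz gives
$$|\xi'X\eta|\le C_t\|H^{-1}\|+\Big(\int_t^\gamma\|e^{F_s\tau}\xi\|_{Q_{ss}}^2d\tau+\|e^{F_s\gamma}\xi\|^2_{P_{ss}}\Big)^{1/2}.$$
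Let $\gamma\to\infty$ and then $t\to\infty$.

Finally, $\tilde F:=HF_uH^{-1}$ is bounded. Indeed, (2) gives
$$\tilde F+\tilde F'=H^{-1}(Z_{uu}-Q_{uu})H^{-1}. \tag{5}$$
This is bounded because $\pm Z_{uu}\preceq Ce^{F_u'\gamma}e^{F_u\gamma}\preceq CP^+_{uu}$ by (4). Boundedness of $\tilde F$ then follows from
$$\operatorname{tr}\tilde F'\tilde F=\tfrac12\operatorname{tr}(\tilde F+\tilde F')^2-\operatorname{tr}F_u^2.$$

*Step 2: Normalized coordinates.* Put $\xi=x_s$ and $\eta=Hx_u+X'x_s$. Then
$$x'P^+x=\xi'(\Pi+o(1))\xi+\|\eta\|^2, \tag{6}$$
and the input matrix has blocks $B_s$ and $HB_u+X'B_s$. Write the new closed loop as $\dot x=Fx+Bv$ with $v=(K-B'P^+)x$.

Apply orthogonal transformations to $\eta$ and $v$ so that $HB_u=\operatorname{diag}(\Sigma,0)$, with $\Sigma$ positive diagonal of order $\rho$. Then $\Sigma^{-1}\to0$. Split $\eta=(\eta_1,\eta_2)$ and $v=(v_1,v_2)$ accordingly, so that $v_2$ is the component in $\ker B_u$. With $L=K_s-B_s'\Pi$, the closed loop is
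$$\begin{aligned}
\dot\xi&=F_s\xi+B_sv,\\
\dot\eta&=\tilde F\eta+(\Sigma v_1,0)+o(1)\xi+o(1)v,\\
v&=L\xi-(\Sigma\eta_1,0)+o(1)\xi+o(1)\eta .
\end{aligned} \tag{7}$$
Pass to a subsequence along which the orthogonal transformations converge and $\tilde F\to\hat F$.

*Step 3: The bounded poles.* Replace $d/dt$ by $s$ in (7). The resulting linear system in $(\xi,\eta,v)$ has determinant $\det(sI-F^+)$. Multiply its $\eta_1$ and $v_1$ rows by $\Sigma^{-1}$. All coefficients now converge, and these two rows tend to $v_1=0$ and $\eta_1=0$. Consequently,
$$\frac{\det(sI-F^+)}{(\det\Sigma)^2}\to\pm\det(sI-\hat F_s)\det(sI-\hat F_{22}) \tag{8}$$
coefficientwise. Here $\hat F_s=F_s+B_s\Theta L$, and $\Theta$ is the orthogonal projector onto $\ker B_u$. Thus $n-\nu$ eigenvalues of $F^+$ tend to those of $\hat F_s$, another $\nu-\rho$ tend to those of $\hat F_{22}$, and the remaining $\rho$ tend to infinity.

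The matrix $\hat F_s$ is Hurwitz. In fact,
$$\hat F_s'\Pi+\Pi\hat F_s=-S_{ss}-K_s'(I-\Theta)K_s-\Pi B_s\Theta B_s'\Pi-L'\Theta L.$$
An unstable eigenvector of $\hat F_s$ would therefore lie in $\ker\Theta L$. It would then be an unstable eigenvector of $F_s$, which is impossible.

*Step 4: The unbounded poles.* Suppose that $F^+$ has eigenvalues $\mu$ with $|\mu|\to\infty$ and $\operatorname{Re}\mu\ge0$. Take corresponding unit eigenvectors $(\xi,\eta)$. The last line of (7) gives $v=-(\Sigma\eta_1,0)+O(1)$. Multiplying the second line by $\eta^*$ gives
$$0\le\operatorname{Re}\mu\,\|\eta\|^2\le C+C\|\Sigma\eta_1\|-\|\Sigma\eta_1\|^2.$$
So $\Sigma\eta_1$ and $v$ are bounded, and $\eta_1\to0$. By (7), $\mu\xi$ and $\mu\eta_2$ are also bounded. Hence $(\xi,\eta)\to0$, a contradiction. Only the $\nu-\rho$ eigenvalues associated with $\hat F_{22}$ can be unstable, which proves part 1.

*Step 5: The regular case.* Now $-F_u$ is Hurwitz and $Ric(P)_{uu}\succ0$. Therefore
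$$P^+_{uu}=e^{F_u'\gamma}\Big(P_{uu}+\int_0^\gamma e^{-F_u'\tau}Q_{uu}e^{-F_u\tau}d\tau\Big)e^{F_u\gamma}\preceq CZ_{uu}.$$
By (5), $\hat F+\hat F'\succ0$, and so $\hat F_{22}+\hat F_{22}'\succ0$. It follows that $F^+$ eventually has exactly $\nu-\rho$ unstable eigenvalues, none on the imaginary axis.

Add forcing terms to the first two lines of (7) and repeat the scaling of Step 3. This shows that
$$(sI-F^+)^{-1}\to\operatorname{diag}\big((sI-\hat F_s)^{-1},\,0,\,(sI-\hat F_{22})^{-1}\big)$$
locally uniformly away from the limiting eigenvalues. Integrating around the spectrum of $\hat F_{22}$, we find that the unstable projector $\mathcal R^+$ of $F^+$ satisfies
$$\mathcal R^+\to\operatorname{diag}(0,0,I),\qquad F^+\mathcal R^+\to\operatorname{diag}(0,0,\hat F_{22}).$$
By (6), uniformly over unit vectors $y=(\xi,\eta_1,\eta_2)$ in the range of $\mathcal R^+$, we have $\|\eta_2\|\to1$ and
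$$y'Ric(P^+)y\ge2y'P^+F^+y=2\eta_2'\hat F_{22}\eta_2+o(1)>0.$$
Thus $P^+$ is regular. ■

**Corollary 1:** Let $\nu_0=\nu(P_0)\ge1$ and $\rho_0=\rho(P_0)$, and choose $\gamma_i\ge\Gamma(P_i)$ for all $i$.

1. (**every plant**) $K_i$ is stabilizing for all $i\ge\nu_0-\rho_0+1$. In particular, $N\le\nu_0$.
2. (**generic plants**) Suppose that $(A_0,B)$ is in general position. If each $\gamma_i$ also avoids a certain discrete set depending on $P_i$, then $K_i$ is stabilizing for all $i\ge\lceil\nu_0/m\rceil$.
3. (**zero initialization**) Suppose that $P_0=0$, $S\succ0$, and $A$ has no eigenvalue on the imaginary axis. If $m=1$, or if the hypotheses of part 2 hold, then $\nu(P_i)=\max(\nu_0-im,0)$ for all $i$.

*Proof:* Part 1 follows from Theorem 1, since $\rho(P_i)\ge1$ whenever $\nu(P_i)\ge1$.

General position of $(A_i,B)$ gives $\rho(P_i)=\min(m,\nu(P_i))$. For part 2, it therefore suffices to preserve general position. Choose $c\in\mathbb R^n$ such that $c'\operatorname{adj}(\lambda I-A_i)\ne0$ at every eigenvalue $\lambda$ of $A_i$. For a matrix $Y$ with eigenvalues $\lambda_1,\dots,\lambda_n$, define
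$$\chi(Y)=\prod_{j<l}(\lambda_j-\lambda_l)^2\prod_{|\mathcal I|=m}\Big(\det\big[c'\operatorname{adj}(\lambda_jI-Y)B\big]_{j\in\mathcal I}\Big)^2.$$
This expression is symmetric in the eigenvalues, so it is a polynomial in the entries of $Y$. If $\chi(Y)\ne0$, then $(Y,B)$ is in general position. Now $\chi(A_{i+1})$ is an entire function of $\gamma_i$, and it equals $\chi(A_i)\ne0$ at $\gamma_i=0$. Its zeros are therefore discrete.

For part 3, $Ric(0)=S$, so $P_0$ is regular. Apply part 2 of Theorem 1 repeatedly. ■

*Remark 1:* A long evaluation differs from solving the Lyapunov equation formally at an unstable gain. For $A=a$ and $B=1$, the formal step sends the pole $f$ to $(f^2+a^2+S)/(2f)$, so a positive pole stays positive forever. One long I-GPI step removes it. Once $K_N$ is found, ordinary PI can be started from it [4].

*Remark 2:* The splitting into bounded and unbounded poles is classical in high-gain feedback [14]. Moving poles a few at a time is the principle of model-based deflation [15]. The Lyapunov argument in Step 3 is Kleinman's [4], restricted to the inputs in $\ker B_u$. Theorem 1 shows that I-GPI carries out such a deflation without computing an eigenvalue or an invariant subspace.

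### B. A Lower Bound for All Update Horizons

Short or intermediate horizons might conceivably remove poles faster. The next theorem rules this out in the worst case.

**Theorem 2:** For all $n,m$ there is $\varepsilon>0$ with the following property. If $\|A-I\|\le\varepsilon$, $\|B\|\le\varepsilon$, $S=I$, and $P_0=0$, then for every sequence of positive horizons,
$$\nu(P_i)\ge n-im\qquad(i\ge0).$$

*Proof:* Put $r=2+3\varepsilon$. Every trajectory satisfies $\frac d{dt}\|x\|^2\le r(\|x\|^2+\|u\|^2)$, so
$$E_i'E_i\preceq I+r(P_{i+1}-E_i'P_iE_i).$$
Starting from $Ric(P_0)=I$, induction with (3) gives $Ric(P_i)\preceq rP_i+I$. Equivalently,
$$A_i'P_i+P_iA_i+K_i'K_i\preceq rP_i. \tag{9}$$

Suppose that there is a sequence of counterexamples with $\varepsilon\to0$. We may assume that they all fail at the same index, which lies in $[1,n/m)$. We claim that for each $i$, along a subsequence, there are $A_i$-invariant subspaces $V_i$ of dimension at least $n-im$ and numbers $\delta_i\to0$ such that
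$$\|(A_i-I)x\|_{P_i}\le\delta_i\|x\|_{P_i}\qquad(x\in V_i). \tag{10}$$
For $i\ge1$ we have $P_i\succ0$, so (10) places at least $n-im$ eigenvalues within $\delta_i$ of $1$. This is the required contradiction.

For $i=0$, take $V_0=\mathbb R^n$ and $\delta_0=0$. Assume (10) at index $i$. By (9), we eventually have $\|K_ix\|\le\|x\|_{P_i}$ on $V_i$. For $x\in V_i$, put $x_\tau=e^{A_i\tau}x$ and $y_\tau=(A_i-I)x_\tau\in V_i$. Then
$$\|y_\tau\|^2\le2\varepsilon^2\|x_\tau\|_{Q_i}^2,\qquad \|K_iy_\tau\|\le\|y_\tau\|_{P_i}\le\delta_i\|x_\tau\|_{P_i}.$$
For $\delta_i\le1/2$, (10) also gives $\frac d{d\tau}\|x_\tau\|^2_{P_i}\ge\|x_\tau\|^2_{P_i}$. Hence $\int_0^{\gamma_i}\|x_\tau\|^2_{P_i}d\tau\le\|x_{\gamma_i}\|^2_{P_i}$. Substituting these bounds into (1) yields
$$\|(A_i-I)x\|^2_{P_{i+1}}\le2(\varepsilon^2+\delta_i^2)\|x\|^2_{P_{i+1}}\qquad(x\in V_i), \tag{11}$$
whatever the value of $\gamma_i$.

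The subspace $U=V_i\cap\ker(K_{i+1}-K_i)$ has dimension at least $n-(i+1)m$, and $A_{i+1}=A_i$ on $U$. Work in $P_{i+1}$-orthonormal coordinates and put $M=\frac r2I-A_{i+1}$. By (9), $M+M'\succeq0$, so $Y=(I+M)^{-1}$ has norm at most one. By (11),
$$\|x-Yx\|=\|YMx\|=o(1)\|x\|\qquad(x\in U).$$

Along a subsequence, $Y\to Y_\infty$, where $\|Y_\infty\|\le1$ and $\dim\ker(Y_\infty-I)\ge n-(i+1)m$. The powers of $Y_\infty$ are bounded, so its eigenvalue $1$ is semisimple. Let $V_{i+1}$ be the spectral subspace of $Y$ for the eigenvalues tending to $1$. Its projector converges to a projector onto $\ker(Y_\infty-I)$. Thus $V_{i+1}$ has the required dimension and $\|(Y-I)|_{V_{i+1}}\|\to0$. It follows that $\|M|_{V_{i+1}}\|\to0$, which gives (10) at index $i+1$. ■

*Remark 3:* The plants of Theorem 2 have $\nu_0=n$ and include an open set in general position. On that set, the least $N$ over all horizons is exactly $\lceil\nu_0/m\rceil$. The bound $\nu_0-\rho_0+1$ is also optimal. To see this, take the direct sum of $\rho_0-1$ unstable scalar plants and one controllable single-input plant of order $\nu_0-\rho_0+1$ from Theorem 2.

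### C. Exact Count for Proportional Horizons

The thresholds $\Gamma(P_i)$ depend on the earlier horizons. Corollary 1 therefore does not describe a long *constant* horizon, which is the setting of [3]. In this subsection, let $m=1$ and $S\succ0$, fix $P_0\succeq0$, and take
$$\gamma_i=h_i\gamma,\qquad t_i=h_0+\dots+h_{i-1}.$$
Here the $h_i>0$ are fixed, $t_i\to\infty$, and $\gamma\to\infty$ through some unbounded set. For $0<c<1$, define
$$\Omega_c=\{s\in\mathbb C:\operatorname{Re}s\ge-c(1+|s|)\}.$$

**Definition 2:** Let $\sigma_j$, $j\in\mathcal J$, be distinct positive numbers, and let $\ell_j\in\mathbb R$. The $i$-th iterate has *profile* $(\sigma_j,\ell_j)_{j\in\mathcal J}$ if, for some $c$ and all large $\gamma$:

- the spectrum of $A_i$ in $\Omega_c$ consists of simple real eigenvalues $\lambda_j\to\sigma_j$, $j\in\mathcal J$;
- the residues $u_j$ of $(sI-A_i)^{-1}B$ at $\lambda_j$ satisfy $\|u_j\|_{P_i+Q_i}=e^{\gamma(\ell_j+o(1))}$.

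We call $\ell_j$ the *level* of the pole. The next lemma shows that evaluation raises the levels, and that removing one pole lowers the levels of the others.

**Lemma 3:** Suppose that the $i$-th iterate has profile $(\sigma_j,\ell_j)_{j\in\mathcal J}$. Put $\hat\ell_j=\ell_j+h_i\sigma_j$.

1. (**no removal**) If all $\hat\ell_j<0$, then the next iterate has profile $(\sigma_j,\hat\ell_j)_{j\in\mathcal J}$.
2. (**one removal**) If $\hat\ell_p>0$ and $\hat\ell_p>\hat\ell_j$ for all $j\ne p$, then the next iterate has profile $(\sigma_j,\hat\ell_j-2\hat\ell_p)_{j\ne p}$.

*Proof:* We use the notation of (1)–(3) with $P=P_i$ and horizon $\gamma_i$, and write $\langle v,w\rangle=v^*P^+w$. Constants are independent of $\gamma$ and $s$.

Choose $c<1/3$ so that Definition 2 holds with $\Omega_{3c}$. Fix open discs $D_j$ centered at $\sigma_j$, with disjoint closures in the open right half-plane, and let $D$ be their union. Put
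$$x(s)=(sI-F)^{-1}B,\qquad B_s=B-\sum_j u_j,\qquad y(s)=(sI-F)^{-1}B_s=x(s)-\sum_j\frac{u_j}{s-\lambda_j}.$$
For $c_1<c_2$, a point $s\in\Omega_{c_1}$ is at distance at least $(c_2-c_1)(1+|s|)/2$ from the complement of $\Omega_{c_2}$. This gives the separation needed in each use of Lemma 2 below.

*Step 1: Bounds on the stable part.* Suppose first that $i\ge1$, and take a real $z\ge r+1$, with $r$ from Lemma 1. Apply $Ric(P)\preceq rP$ to $x=x(z)$ and use $Fx=zx-B$. This gives
$$z\|x\|_P^2+\|x\|_Q^2\le2Kx\le2\|x\|_Q.$$
Hence $z\|x\|_P^2\le1$ and $\|x\|_Q\le2$. All eigenvalues of $F$ have real part at most $r/2$, so Lemma 2 yields
$$(1+|s|)\|x(s)\|_P^2+\|x(s)\|_Q^2\le C\qquad(s\in\Omega_{2c}\setminus D).$$
For $i=0$ this bound is immediate, because $P,F,Q$ are fixed. Integration around $\partial D_j$ gives $\|u_j\|_{P+Q}\le C$. Using the maximum principle in the discs, we obtain
$$(1+|s|)\|y(s)\|_P^2+\|y(s)\|_Q^2\le C\qquad(s\in\Omega_{2c}). \tag{12}$$

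For $s\in\Omega_c$,
$$Ey(s)=\frac1{2\pi\mathrm i}\int_{\partial\Omega_{2c}}\frac{e^{z\gamma_i}}{s-z}\,y(z)\,dz,$$
and $FEy(s)$ is the same integral with an extra factor $z$. On the contour, $|e^{z\gamma_i}|=e^{-2c\gamma_i(1+|z|)}$. Thus, uniformly on $\Omega_c$,
$$\|Ey(s)\|_{P+Q}+\|FEy(s)\|_{P+Q}=\frac{o(1)}{1+|s|}. \tag{13}$$
For real $z\ge1$, Parseval's identity and (12) give
$$\int_0^\infty\|e^{F\tau}y(z)\|_Q^2d\tau=\frac1{2\pi}\int_{-\infty}^\infty\frac{\|y(\mathrm i\omega)-y(z)\|_Q^2}{z^2+\omega^2}d\omega\le\frac Cz.$$
Combining this with (1), (13), and Lemma 2, we get
$$\|y(s)\|^2_{P^+}\le\frac C{1+|s|}\qquad(s\in\Omega_c). \tag{14}$$

*Step 2: Positivity of the stable part.* Put $G(s)=1-Ky(s)+\langle B_s,y(s)\rangle$. Applying (2) to $y=y(s)$, with $Fy=sy-B_s$, gives
$$2\operatorname{Re}G(s)=1+|1-Ky|^2+\|y\|_S^2+2\operatorname{Re}s\,\|y\|^2_{P^+}-y^*Zy. \tag{15}$$
The last term is $o(1)$ by (13). On $[1,\infty)$, the function $G$ is real, and it is bounded by (12), (14), and (15). Lemma 2 extends this bound to $\Omega_c$. Using (14) and (15) again, we find constants $C_0\ge1$ and $0<c'<\min(c,1/(16C_0))$ such that
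$$|G(s)|\le C_0,\qquad\operatorname{Re}G(s)\ge\tfrac14\qquad(s\in\Omega_{c'}). \tag{16}$$

*Step 3: The unstable part.* Put $b_j=\|u_j\|_{P^+}$. Since $Fu_j=\lambda_ju_j$, equation (1) gives
$$b_j\asymp e^{\lambda_j\gamma_i}\|u_j\|_{P+Q}=e^{\gamma(\hat\ell_j+o(1))}. \tag{17}$$
In particular, $Ku_j=O(b_j)$. By (2), (12), and (13),
$$(\lambda_j+s)\langle u_j,y(s)\rangle-\langle u_j,B_s\rangle=u_j'(Z-Q)y(s)=O(b_j)\qquad(s\in\Omega_c).$$
Taking $s=1$ and using (14) shows that $\langle u_j,B_s\rangle=O(b_j)$. The same identity for large $|s|$, and (14) for bounded $s$, then give
$$\langle u_j,y(s)\rangle=O\big(b_j/(1+|s|)\big)\qquad(s\in\Omega_c).$$

Now consider
$$g(s):=\frac{\det(sI-F^+)}{\det(sI-F)}=1+(K^+-K)x(s).$$
Since $K^+x=\langle B,x\rangle$, it has the expansion
$$g(s)=G(s)+\sum_j\langle u_j,y(s)\rangle+\sum_j\frac{\beta_j}{s-\lambda_j},\qquad \beta_j=\sum_l\langle u_l,u_j\rangle+O(b_j). \tag{18}$$
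Let $b=\max_jb_j$, with $b=0$ if $\mathcal J$ is empty, and let $M=\max(1,b^2)$. Then $\beta_j=O(b_j(1+b))$.

*Step 4: The new poles.* In case 1, $b\to0$. Hence $g=G+o(1)$ on $\Omega_{c'}\setminus D$, and $g$ has no zero there.

In case 2, $b=b_p\to\infty$ and $b_j=o(b)$ for $j\ne p$. Uniformly on $\Omega_{c'}\setminus D$,
$$g=G+(1+o(1))w,\qquad w=\frac{b^2}{s-\lambda_p}.$$
Where $|w|\ge2C_0$, (16) gives $g\ne0$. Where $|w|<2C_0$, we have $|s|\to\infty$, so $\operatorname{Re}w\ge-2C_0c'-o(1)$ and $\operatorname{Re}g\ge\frac18-o(1)$. Again $g$ has no zero in $\Omega_{c'}\setminus D$. Moreover, $(s-\lambda_p)g(s)=b^2(1+o(1))$ on $\overline{D_p}$, so $F^+$ has no eigenvalue in $D_p$.

Let $j$ be any index in case 1, or any index other than $p$ in case 2. By (16) and (18), the function $g_j=g-\beta_j/(s-\lambda_j)$ is analytic on $\overline{D_j}$ with $|g_j|\asymp M$, while $\beta_j=o(M)$. Apply Rouché's theorem to
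$$(s-\lambda_j)g=(s-\lambda_j)g_j+\beta_j.$$
It shows that $F^+$ has exactly one eigenvalue $\lambda_j^+$ in $D_j$. This eigenvalue is real by conjugate symmetry, and
$$|\lambda_j^+-\lambda_j|\le Cb_j(1+b)/M=o(1). \tag{19}$$

*Step 5: The new levels.* We have $(sI-F^+)^{-1}B=x(s)/g(s)$. Put $x_j(s)=x(s)-u_j/(s-\lambda_j)$, so that $\|x_j\|_{P^+}=O(1+b)$ on $D_j$. The residue at $\lambda_j^+$ is
$$u_j^+=\frac{u_j+(\lambda_j^+-\lambda_j)x_j(\lambda_j^+)}{g_j(\lambda_j^+)+(\lambda_j^+-\lambda_j)\frac{dg_j}{ds}(\lambda_j^+)}.$$
By (19) and Cauchy's estimate, the denominator has modulus $\asymp M$. By (19), the numerator has $P^+$-norm $O(b_j)$.

For the reverse bound, note that the spectral projector of $F$ at $\lambda_j$ maps the numerator to $u_j$. Lemma 1 and (2) give $F'P^++P^+F\preceq rP^+$. Hence, in the operator norm induced by $P^+$, the resolvent $(zI-F)^{-1}$ has norm at most $1$ for real $z\ge r+1$. Lemma 2 bounds the resolvent on $\partial D_j$, and therefore bounds the projector. We conclude that
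$$\|u_j^+\|_{P^+}\asymp b_j/M.$$
Finally, applying $Ric(P^+)\preceq rP^+$ to $u_j^+$ gives $\|u_j^+\|^2_{Q^+}\le r\|u_j^+\|^2_{P^+}$. The asserted levels now follow from (17). ■

**Theorem 3:** Let $m=1$, $S\succ0$, and $\gamma_i=h_i\gamma$ as above. Suppose that the unstable eigenvalues of $A_0$ are simple and real, with $\sigma_1>\dots>\sigma_\nu>0$. Starting from $q_0=0$, define
$$i_j=\min\{i\ge1:\sigma_jt_i>2q_{j-1}\},\qquad q_j=\sigma_jt_{i_j}-q_{j-1}\qquad(1\le j\le\nu). \tag{20}$$
Assume that there are no ties, that is, $\sigma_jt_i\ne2q_{j-1}$ for all $i\ge1$ and all $j$. Then $1=i_1<\dots<i_\nu$, and:

1. (**order of removal**) for each fixed $i$ and all large $\gamma$, the matrix $A_i$ has exactly one unstable eigenvalue for each $j$ with $i_j>i$, and this eigenvalue tends to $\sigma_j$;
2. (**stabilization**) $N=i_\nu$ for all large $\gamma$.

*Proof:* By (20), $q_j>q_{j-1}$. For $j<\nu$, it follows that
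$$2q_j>\sigma_jt_{i_j}>\sigma_{j+1}t_{i_j}, \tag{21}$$
and hence $i_{j+1}>i_j$.

Put $t_0=i_0=0$ and $i_{\nu+1}=\infty$. We claim that, for $i_p\le i<i_{p+1}$, the $i$-th iterate has profile
$$(\sigma_j,\ \sigma_jt_i-2q_p)_{j>p}.$$
At $i=0$, the residues are fixed and are nonzero by stabilizability, so the claim holds.

Assume it at index $i$. Then $\hat\ell_j=\sigma_jt_{i+1}-2q_p$, and the largest of these, if any, is $\hat\ell_{p+1}$. If $i+1<i_{p+1}$, all are negative because there are no ties, and case 1 of Lemma 3 applies. If $i+1=i_{p+1}$, then $\hat\ell_{p+1}=q_{p+1}-q_p>0$. Case 2 removes this pole and leaves the levels $\sigma_jt_{i+1}-2q_{p+1}$. This proves the claim, and both assertions follow. ■

**Corollary 2:** Let the plant and $P_0$ be as in Theorem 3, with $\nu\ge2$.

1. (**constant horizon**) If $h_i=1$, then $i_j=\lfloor2q_{j-1}/\sigma_j\rfloor+1$. Ties cannot occur if the $\sigma_j$ are rationally independent. In the absence of ties, for all large $\gamma$,
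$$\max\Big(\nu,\frac{2\sigma_1}{\sigma_\nu}\Big)<N\le1+\frac{2(\sigma_1+\dots+\sigma_{\nu-1})}{\sigma_\nu}.$$
2. (**geometric horizons**) If $h_i=\theta^i$ with $\theta\ge2\max_{j\ge2}\sigma_{j-1}/\sigma_j$, then $N=\nu$ for all large $\gamma$.

*Proof:* In part 1, $q_{j-1}$ is an integer combination of $\sigma_1,\dots,\sigma_{j-1}$, which gives the statement about ties. The bounds follow from $q_1=\sigma_1$, $0<q_j-q_{j-1}\le\sigma_j$, and $i_2\ge3$.

In part 2, suppose that $i_{j-1}=j-1$. Since $t_j>\theta t_{j-1}$,
$$\sigma_jt_j>2\sigma_{j-1}t_{j-1}\ge2q_{j-1}.$$
Together with (21), this excludes ties and gives $i_j=j$. ■

*Remark 4:* Given the unstable poles of $A_0$, the limiting count does not depend on $B$, the weights, or the stable poles. These affect only how large $\gamma$ must be. Identity (15) is a finite-horizon version of the positive-real argument used by Wilson [16] for Newton's method in spectral factorization.

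With complex poles, $N$ need not have a limit as $\gamma\to\infty$.

**Proposition 1:** Let $n=2$, $m=1$, $S\succ0$, and $P_0=0$. Suppose that $A$ has eigenvalues $\sigma\pm\mathrm i\omega$ with $\sigma,\omega>0$. Let $W\succ0$ solve $A'W+WA=S$, and define
$$z(\phi)=2\sigma-\frac{w'Sw}{2w'Ww},\qquad w=e^{A\phi}B,\qquad \kappa=\Big(1-\frac{\det S}{4\sigma^2\det W}\Big)^{1/2}.$$
Then $0\le\kappa<1$, and $z$ is $\pi/\omega$-periodic with range $[\sigma(1-\kappa),\sigma(1+\kappa)]$. If $\sigma/z(\phi)\notin\mathbb Z$, then the constant horizon $\gamma=\phi+l\pi/\omega$ gives
$$N=2+\lfloor\sigma/z(\phi)\rfloor$$
for all large integers $l$.

*Proof:* The eigenvalues of $W^{-1}S$ are positive and sum to $2\operatorname{tr}A=4\sigma$, so they equal $2\sigma(1\pm\kappa)$. The line spanned by $w$ passes through every direction with period $\pi/\omega$. This proves the first assertions.

We have $P_1=e^{A'\gamma}We^{A\gamma}-W$. With $\psi(s)=((s-2\sigma)I+A)B$,
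$$\det(sI-A_1)=\det(sI-A)+B'P_1\psi(s).$$
As $l\to\infty$, this polynomial multiplied by $e^{-2\sigma(\gamma-\phi)}$ tends to $(w'Ww)(s-z(\phi))$. So $A_1$ has a real eigenvalue $\lambda\to z(\phi)$. By the trace, its other eigenvalue $\mu$ satisfies $-\mu\asymp e^{2\sigma\gamma}$.

The residue of $(sI-A_1)^{-1}B$ at $\lambda$ is $u=\psi(\lambda)/(\lambda-\mu)$. Since $A$ has no real eigenvalue, $\psi(z(\phi))\ne0$, and thus $\|u\|_{P_1}\asymp e^{-\sigma\gamma}$. Lemma 1 gives $\|u\|^2_{Q_1}\le r\|u\|^2_{P_1}$. The first iterate therefore has profile $(z(\phi),-\sigma)$. By Lemma 3, its unstable pole is removed at the first $i$ with $(i-1)z(\phi)>\sigma$. ■

## IV. Worked Examples

The values in this section are computed from the formulas of Section III, without simulation.

First, take any stabilizable single-input plant with three simple positive unstable poles, $S\succ0$, and $P_0=0$. Table I lists the outcome of (20) for a long constant horizon. The count is not monotone in the middle pole. In all three cases, the horizons $\gamma_i=4^i\gamma$ give $N=3$ for large $\gamma$, by Corollary 2.

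**TABLE I. Stabilization with a long constant horizon**

| $(\sigma_1,\sigma_2,\sigma_3)$ | $(q_1,q_2)$ | $(i_1,i_2,i_3)$ | $N$ |
|---|---|---|---|
| $(7,\ 5,\ 3)$ | $(7,\ 8)$ | $(1,3,6)$ | 6 |
| $(7,\ 4.6,\ 3)$ | $(7,\ 11.4)$ | $(1,4,8)$ | 8 |
| $(7,\ 3.6,\ 3)$ | $(7,\ 7.4)$ | $(1,4,5)$ | 5 |

Second, take the step-down converter of [3], with $S=\operatorname{diag}(5,1)$ and $P_0=0$, and change its load resistance to $-25\ \Omega$. A negative incremental resistance arises from a constant-power load. Then
$$A=5000\begin{bmatrix}0&-1\\1&0.04\end{bmatrix},\qquad W=\frac1{5000}\begin{bmatrix}75.1&2.5\\2.5&75\end{bmatrix}.$$
Here $\sigma=100$, $\pi/\omega\approx0.63$ ms, and $\kappa^2=1-5/9.002$, so $\kappa$ is slightly larger than $2/3$. The ratio $\sigma/z$ ranges over approximately $[0.600,\,3.001]$. By Proposition 1, each of the values $N=2,3,4,5$ occurs for arbitrarily long constant horizons.

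## V. Concluding Remarks

Although the evaluation of a non-stabilizing policy diverges with the update horizon, the following improvement removes unstable poles. Sufficiently long successive horizons stabilize within $\nu_0-\rho_0+1$ improvements, and suitable ones within $\lceil\nu_0/m\rceil$ for generic plants. Both counts are optimal in the worst case. In the single-input setting of Corollary 2, geometrically increasing horizons attain $\nu$, while a long constant horizon without ties needs more.

The thresholds $\Gamma(P)$ come from a compactness argument and are not explicit. The intermediate gains can be exponentially large in the horizon, so the results do not justify running an unstable plant for a long time. Explicit thresholds, the effect of evaluation errors, and an exact recursion for several inputs or several complex pairs remain open.
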